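# One Prior for a Density, Its Derivatives and Their Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an explicit prior for a density on the circle whose posterior needs no bias correction for functionals $T(p)=\int F(x,p,\ldots,p^{(r)})\,dx$, such as the Fisher information and the integrated squared derivatives. The true density is bounded away from zero and $\alpha$-Hölder with $\alpha>7/4$. The function $F$ is smooth, and either $\alpha\ge r+2/3$, or $\alpha>r$ and $F$ is quadratic in $p^{(r)}$. The prior depends on the sample size, but not on $F$, $r$ or $\alpha$. The posterior contracts at the exact minimax $L_2$-rate for every derivative of order less than $\alpha$. It satisfies the efficient Bernstein–von Mises theorem for $T$ whenever $\alpha>2r+1/4$, which is the threshold for root-$n$ estimation. Below this threshold it contracts at the rate $n^{-4(\alpha-r)/(4\alpha+1)}$, which is minimax for nondegenerate $F$, up to a logarithmic factor. A version of the prior that uses $\alpha$ removes this factor.

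**AMS subject classification** Primary: 62G20, Secondary: 62G05, 62F15

**Keywords** adaptation · Bernstein–von Mises theorem · density derivative · Fisher information · plug-in property · posterior contraction rate

## 1 Introduction

The derivatives of a density often enter a statistical problem through a single number. The Fisher information $\int (p')^2/p$ governs the accuracy of location estimation, and $\int (p'')^2$ determines the optimal bandwidth of a kernel estimator (Silverman, 1986). Both have the form

$$T(p)=\int F\big(x,p(x),p'(x),\ldots,p^{(r)}(x)\big)\,dx. \tag{1}$$

A posterior distribution for $p$ induces one for every such quantity. It is natural to ask whether a single prior can make all of these induced posteriors optimal.

The frequentist benchmarks are well known. Let $p$ have smoothness $\alpha$. Bickel and Ritov (1988) showed that $\int(p^{(r)})^2$ can be estimated efficiently when $\alpha>2r+1/4$, and that the best rate is $n^{-4(\alpha-r)/(4\alpha+1)}$ when $r<\alpha<2r+1/4$. Birgé and Massart (1995) extended the threshold and the lower bound to functionals (1) that are nondegenerate in the highest derivative. Laurent (1997) constructed efficient estimators, and Efromovich and Low (1996) studied adaptation. These procedures remove a quadratic bias by a correction designed for the functional at hand.

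On the Bayesian side, Shen and Ghosal (2017) obtained $L_2$-contraction rates for density derivatives under B-spline priors. Their rates are minimax up to a logarithmic factor when $\alpha$ is known. They named Fisher information and bandwidth selection among their motivations, and left adaptation open. Later work includes adaptive supremum norm rates (Naulet, 2022) and Sobolev norm rates under Gaussian priors of matching smoothness (Dolera et al, 2026). Applied to (1), such results give at best the rate $n^{-(\alpha-r)/(2\alpha+1)}$ of the derivative itself, which is polynomially slower than the benchmark.

The gap is not only a matter of proof. A posterior draw carries noise in each fitted coefficient, and squaring turns this noise into bias (Stein, 1959). For the squared norm of a signal in white noise, the Bernstein–von Mises theorem of Castillo and Rousseau (2015) needs a bias correction when the smoothness lies between $1/4$ and $1/2$; see also Rosa (2026) on histogram priors. Priors that adapt to the smoothness can be biased even for linear functionals (Rivoirard and Rousseau, 2012). Ritov et al (2014) used the squared norm as a leading example of a conflict between estimating a function and estimating its functionals. They showed that priors serving both purposes exist in principle, but their constructions are tailored to the functionals. Another remedy is to correct the posterior separately for each functional (Yiu et al, 2023).

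In this paper we show that no tailoring and no correction are needed for the class (1), under the conditions stated in the abstract. One prior, free of $F$, $r$ and $\alpha$, gives the minimax $L_2$-rates for the density and its derivatives. The same prior gives efficient credible intervals for $T$ when $\alpha>2r+1/4$, and the benchmark rate up to a logarithmic factor otherwise. A posterior draw therefore has, for this class of nonlinear functionals, a version of the plug-in property of Bickel and Ritov (2003). We know of no earlier density estimator, Bayesian or not, with this property down to and below the root-$n$ threshold. The closest analogues concern symmetric functionals of discrete distributions (Acharya et al, 2017; Han et al, 2018).

The idea is as follows. The squared norm of a block of coefficients, which we call its energy, can be learned much more accurately than the block itself. The posterior does learn it if the prior is flat in the energy and uniform in the direction. To leading order, the nonlinear part of (1) is a weighted sum of the squared coefficients of $\sqrt p$, with weights that vary slowly in position and frequency. We therefore take the blocks to be squares in the position–frequency plane, and let a random tree choose their sizes.

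Several ingredients are borrowed. The prior on one block is the harmonic prior of Stein (1981). Blocks have been used for adaptive function estimation by Cavalier and Tsybakov (2001), Hoffmann et al (2015) and Gao and Zhou (2016), and tree priors by Castillo and Ročková (2021). Our basis is a periodic version of wave atoms (Villemoes, 2002; Demanet and Ying, 2007). Our expansion of $T$ is a paralinearization in the sense of Bony (1981).

The paper is organized as follows. Section 2 fixes the notation. Sections 3 and 4 give the results for known and unknown smoothness. Section 5 discusses their limitations, and Section 6 contains the proofs.

## 2 Notation

Let $\mathbb T$ be the unit interval with its endpoints identified. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mathbb T)$, and $|\cdot|$ for the Euclidean norm or the distance on $\mathbb T$. Put $\|f\|_{i,s}=\sum_{k\le i}\|f^{(k)}\|_s$ for $s=2,\infty$. The Hölder space $\mathcal C^\alpha$ consists of the functions whose derivative of order $\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Define

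$$\mathcal P(\alpha,R)=\Big\{p:\ \textstyle\int p=1,\ p\ge 1/R,\ \|p\|_{\mathcal C^\alpha}\le R\Big\}.$$

The observations $X_1,\ldots,X_n$ are i.i.d. with density $p_0=q_0^2$, where $q_0>0$. Let $\mathbb P_n$ be their empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The posterior is denoted by $\Pi_n$. We write $\ell=\log n$ and take $n$ to be large.

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on $p_0\in\mathcal P(\alpha,R)$. The symbols $\mathrm E$, $O_P$ and $o_P$ refer to the joint law of the data and a posterior draw, and all such bounds are uniform over $\mathcal P(\alpha,R)$. Thus $T(p)-T(p_0)=O_P(\epsilon_n)$ means that, for every $M_n\to\infty$,

$$\sup_{p_0\in\mathcal P(\alpha,R)}\mathrm E\,\Pi_n\big(|T(p)-T(p_0)|>M_n\epsilon_n\big)\to0.$$

## 3 Known smoothness

We first describe the basis. A *level* is a number $L=2^j$, $j\ge0$. Divide $(L-\frac12,2L-\frac12)$ into intervals of length $\Delta=2^{\lfloor j/2\rfloor}$. At each endpoint $t$, let $\varepsilon_t$ be half the length of the shorter adjacent interval. Fix a smooth function $\beta\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\beta(s)^2+\beta(-s)^2=1$. For an interval $I=(t,t')$ put $b_I(\nu)=\beta((\nu-t)/\varepsilon_t)\,\beta((t'-\nu)/\varepsilon_{t'})$. For $\lambda=(I,k)$ with $-\Delta\le k<\Delta$, define

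$$\varphi_\lambda(x)=\sqrt{2/\Delta}\sum_{\nu\ge1}b_I(\nu)\cos\{2\pi\nu x-2\pi(\nu-t)x_\lambda\},\qquad x_\lambda=\frac{k+1/2}{2\Delta},\quad \nu_\lambda=t+\frac12 .$$

The function $\varphi_\lambda$ is concentrated near the position $x_\lambda$ and the frequency $\nu_\lambda$. Let $\mathcal I_L$ be the set of the $2L$ indices of level $L$. The key property of this basis is that it nearly diagonalizes all the forms $\int w f^{(r)}h^{(r)}$ at once.

**Lemma 1** *(a) The constant $1$ and the $\varphi_\lambda$ form an orthonormal basis of $L_2(\mathbb T)$. For $L\ge4$, the functions of level $L$ have their frequencies in $[L/2,3L]$, and $\sum_{\lambda\in\mathcal I_L}\varphi_\lambda^2\lesssim L$.*

*(b) Let $0<g\le1$, $\|w\|_{\mathcal C^g}\le1$, $L\ge4$ and $h=\sum_{\lambda\in\mathcal I_L}c_\lambda\varphi_\lambda$. Then, for every $f$ with $\|f\|_{r,2}<\infty$,*

$$\Big|\int wf^{(r)}h^{(r)}-\sum_{\lambda\in\mathcal I_L}w(x_\lambda)(2\pi\nu_\lambda)^{2r}c_\lambda\langle f,\varphi_\lambda\rangle\Big|\lesssim L^{r-g/2}\|f^{(r)}\|_2\,|c| .$$

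The points $(x_\lambda,\nu_\lambda)$ of level $L$ form a grid in $[-\frac12,\frac12)\times[L,2L)$. For $2^i\le L^{1/4}$, cut both sides of this rectangle into $2^i$ equal parts. We call the resulting subsets of $\mathcal I_L$ *squares of depth $i$*. Such a square $Q$ has $m_Q=2L4^{-i}$ elements, an even number. The squares of a level form a tree with root $\mathcal I_L$, in which each square above the maximal depth has four children.

Let $L_*=2^{\lceil\sqrt\ell\rceil}$, and let $L^*$ be the largest level not exceeding $n^{1/4}\ell^{-2}$. Note that $L_*=n^{o(1)}$, while $L_*$ grows faster than any power of $\ell$. Let $V_*$ be the span of the constant and the levels below $L_*$. Its dimension is $m_*=2L_*-1$.

A *design* $S$ declares each level $L_*\le L\le L^*$ to be on or off, and partitions each level that is on into squares, called *blocks*. Levels above $L^*$ are off. Given $S$, we model the density as

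$$p=q^2,\qquad q=q_*+\sum_{B\in S}\sum_{\lambda\in B}\theta_\lambda\varphi_\lambda ,$$

where $q_*\in V_*$ has coefficient vector $\theta_*$. The energies get the prior

$$\big(|\theta_*|^2,(|\theta_B|^2)_{B\in S}\big)\sim\mathrm{Dir}(m_*/2,1,\ldots,1). \tag{2}$$

The directions of $\theta_*$ and of the $\theta_B$ are uniform, and are independent of each other and of the energies. Since the energies sum to one, $p$ is a density.

We use the following conditions.

(A1) $p_0\in\mathcal P(\alpha,R)$ with $\alpha>7/4$.

(A2) $F$ is infinitely differentiable on $\mathbb T\times(0,\infty)\times\mathbb R^r$, and one of the following holds:

- (a) $\alpha\ge r+2/3$;
- (b) $1\le r<\alpha$, and $F$ is a polynomial of degree at most two in its last argument.

(A3) The design is fixed. The levels $L_*\le L\le n^{2/(4\alpha+1)}$ are on and the others are off. The blocks of level $L$ are its squares of depth $i$, where $i$ is the largest integer with

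$$2^i\le\min\big(L^{1/4},\ \sqrt n\,L^{-\alpha-1/4}\big).$$

Condition (A2)(b) covers the Fisher information, $\int(p^{(r)})^2$ and $\int(p^{(r)})^2/p$. If $p$ has a zero, $T(p)$ may be defined arbitrarily. For $\alpha>2r$, the efficient influence function of $T$ is $\psi=\psi_1-P_0\psi_1$, where

$$\psi_1(x)=\sum_{i=0}^r(-1)^i\frac{d^i}{dx^i}F_i\big(x,p_0(x),\ldots,p_0^{(r)}(x)\big)$$

and $F_i$ is the partial derivative of $F$ in the argument $p^{(i)}$.

**Theorem 1** *Suppose that (A1) and (A3) hold.*

*(a) For every integer $0\le r<\alpha$,* $\ \|p^{(r)}-p_0^{(r)}\|_2=O_P\big(n^{-(\alpha-r)/(2\alpha+1)}\big)$.

*(b) For every functional satisfying (A2), $T(p)-T(p_0)=O_P(\epsilon_{n,r})$, where*

$$\epsilon_{n,r}=\begin{cases}n^{-4(\alpha-r)/(4\alpha+1)},&\alpha<2r+1/4,\\ n^{-1/2}\log n,&\alpha=2r+1/4,\\ n^{-1/2},&\alpha>2r+1/4.\end{cases}$$

*(c) If (A2) holds and $\alpha>2r+1/4$, then the bounded Lipschitz distance between the posterior law of $\sqrt n\{T(p)-T(p_0)-\mathbb P_n\psi\}$ and $N(0,P_0\psi^2)$ is $o_P(1)$.*

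The rate in (a) is minimax, with no logarithmic factor. The first rate in (b) matches the lower bounds of Bickel and Ritov (1988) and Birgé and Massart (1995). By (c), at any fixed $p_0$ with $P_0\psi^2>0$, equal-tailed credible intervals for $T$ have asymptotically the nominal coverage and the efficient length. For the Fisher information this holds for all $\alpha>9/4$, and for $\int(p'')^2$ for all $\alpha>17/4$.

*Remark 1* An ordinary series prior behaves differently. Let $q$ be uniform on the unit sphere of the span of the constant and the levels up to $J\asymp n^{1/(2\alpha+1)}$, and let $p_0\equiv1$. The proof of Lemma 3 below applies to this prior. It shows that the posterior is approximated by adding independent $N(0,1/(4n))$ noise to all the empirical coefficients. The top level then has energy at least of order $J/n$. Hence the Fisher information $4\|q'\|_2^2$ is at least of order $J^3/n\asymp n^{-2(\alpha-1)/(2\alpha+1)}$, although its true value is zero. This error is polynomially larger than $\epsilon_{n,1}$ for $7/4<\alpha<5/2$.

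## 4 Unknown smoothness

We now put a prior on the design. Let $i(B)$ be the depth of the block $B$, and let $N_S$ be $m_*/2$ plus the number of blocks of $S$. We replace (A3) by the following condition.

(B) The design has prior probability

$$\Pi(S)\propto\frac1{\Gamma(N_S)}\prod_{B\in S}n^{-A\,4^{i(B)}},$$

where $A$ is a sufficiently large absolute constant.

The penalty grows quickly with the depth. As a result, a square is split only if its energy exceeds a multiple of $\sqrt{L\log n}/n$, the noise level of the whole of $\mathcal I_L$. This keeps the number of blocks small. The penalty is still weak enough that the imbalances left inside the blocks do not harm $T$.

**Theorem 2** *Let the prior be given by (2) and (B). For every $\alpha>7/4$ and every $R$, statements (a) and (c) of Theorem 1 hold uniformly over $\mathcal P(\alpha,R)$. Statement (b) holds with*

$$\epsilon_{n,r}=\begin{cases}\big(\sqrt{\log n}/n\big)^{4(\alpha-r)/(4\alpha+1)},&\alpha<2r+1/4,\\ n^{-1/2}(\log n)^3,&\alpha=2r+1/4,\\ n^{-1/2},&\alpha>2r+1/4.\end{cases}$$

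Adaptation thus costs nothing in the rates for the derivatives, and nothing in efficiency above the threshold. No upper bound on $\alpha$ is needed. Below the threshold, the logarithmic factor has the same form as the price of adaptation under quadratic risk found by Efromovich and Low (1996). We do not claim that it is necessary for contraction in probability.

## 5 Discussion

We have shown that Bayes' formula can carry out the second order bias correction for a whole class of nonlinear functionals, without being told which functional is of interest. The square root link is useful here because it makes the noise in the coefficients essentially white, whatever the true density.

The results have several limitations. The condition $\alpha>7/4$ is used mainly to approximate the likelihood by a Gaussian one, and it leaves the Fisher information untreated for $1<\alpha\le7/4$. The condition $\alpha\ge r+2/3$ comes from a crude bound on cubic terms. We work on the circle because, on an interval, the derivative of (1) generally contains boundary values, which are not estimable at the root-$n$ rate. The balance in (A3) uses the fact that the position–frequency plane is two-dimensional, so multivariate densities need a further idea. Finally, the prior depends on $n$, and we have not studied posterior computation.

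## 6 Proofs

Throughout, put

$$\kappa=\alpha+\tfrac14>2,\quad\gamma=\alpha-r,\quad J_0=n^{1/(2\alpha+1)},\quad J_1=n^{1/(2\kappa)},\quad b_L=\min\big(\sqrt{L/n},\,L^{-\alpha}\big).$$

The two terms in $b_L$ are equal at $L=J_0$, and $J_0<J_1<L^*$ for large $n$. Let $g=1$ if (A2)(b) holds, and $g=\min(\gamma,1)$ otherwise.

Let $\mathsf S_J$ be a smooth Fourier cutoff that keeps the frequencies below $J/2$ and removes those above $J$. We use three standard facts.

- The operators $\mathsf S_J$ are uniformly bounded on each Hölder space.
- For $i<\alpha$, $\|f-\mathsf S_Jf\|_{i,\infty}\lesssim J^{i-\alpha}\|f\|_{\mathcal C^\alpha}$.
- A trigonometric polynomial $h$ of degree $O(J)$ satisfies $\|h\|_{i,s}\lesssim J^i\|h\|_s$ and $\|h\|_\infty\lesssim\sqrt J\|h\|_2$.

Let $\theta_0$ be the coefficient sequence of $q_0$. The second fact and Lemma 1(a) give $|\theta_{0,\mathcal I_L}|\lesssim L^{-\alpha}$.

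*Proof (Lemma 1)* (a) For $I=(t,t')$ and $0\le k<\Delta$, consider the sequences

$$\nu\mapsto\sqrt{2/\Delta}\;b_I(\nu)\cos\{\pi(k+\tfrac12)(\nu-t)/\Delta\}.$$

They form the discrete local cosine basis of $\ell_2(\{1,2,\ldots\})$ (Coifman and Meyer, 1991; Mallat, 2009, Section 8.4). Indeed, they arise from the orthonormal type IV cosine bases of the intervals by rotating each pair of coordinates $t\pm s$, $0<s<\varepsilon_t$, through the angle with cosine $\beta(s/\varepsilon_t)$. The opposite rotations show that the sequences with sines also form an orthonormal basis.

Use the first family as coefficients of $\sqrt2\cos2\pi\nu x$ and the second as coefficients of $\sqrt2\sin2\pi\nu x$. This gives orthonormal bases of the even and the odd functions of mean zero. The functions $\varphi_{I,k}$ and $\varphi_{I,-k-1}$ are the sum and the difference of corresponding elements, divided by $\sqrt2$. This proves the basis property. The range of frequencies is read from the support of $b_I$.

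Summation by parts, applied three times to $\nu^rb_I(\nu)$, gives

$$|\varphi_\lambda^{(r)}(x)|\lesssim L^r\sqrt\Delta\,(1+\Delta|x-x_\lambda|)^{-3}. \tag{3}$$

The case $r=0$ yields the bound on $\sum\varphi_\lambda^2$.

(b) Let $w_1=\mathsf S_\Delta w$, so that $\|w-w_1\|_\infty\lesssim\Delta^{-g}$. For a fixed $I$, (3) gives

$$\Big|\sum_kc_\lambda\{w_1(x)-w_1(x_\lambda)\}\varphi^{(r)}_\lambda(x)\Big|\lesssim L^r\Delta^{-g}\sum_k|c_\lambda|\sqrt\Delta\,(1+\Delta|x-x_\lambda|)^{-2}.$$

By the Cauchy–Schwarz inequality, the $L_2$-norm of the right side is $\lesssim L^r\Delta^{-g}(\sum_kc_\lambda^2)^{1/2}$. The sum on the left has its frequencies within $O(\Delta)$ of $I$, and these sets have bounded overlap as $I$ varies. Hence

$$\|wh^{(r)}-\tilde h^{(r)}\|_2\lesssim L^r\Delta^{-g}|c|,\qquad\text{where }\tilde h=\sum_\lambda w(x_\lambda)c_\lambda\varphi_\lambda .$$

Now evaluate $\int f^{(r)}\tilde h^{(r)}$ by Parseval's identity. On the support of $b_I$ we have $|\nu^{2r}-\nu_\lambda^{2r}|\lesssim(\Delta/L)L^r\nu^r$. By bounded overlap again, replacing $\nu$ by $\nu_\lambda$ costs at most a multiple of $(\Delta/L)L^r\|f^{(r)}\|_2|c|$. Since $\Delta\asymp\sqrt L$, the result follows. ∎

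The next lemma describes the posterior of one block under a Gaussian likelihood.

**Lemma 2** *Let $m\ge2$ be even, $y\in\mathbb R^m$ and $\chi=|y|^2/2$. Let $\Lambda(s)$ be the average of $\exp(\vartheta^Ty-|\vartheta|^2/2)$ over the sphere $|\vartheta|^2=2s$, and let $\bar\Lambda=\int_0^\infty\Lambda(s)ds$. Let $\vartheta$ have density proportional to $|\vartheta|^{2-m}e^{-|\vartheta-y|^2/2}$, so that $|\vartheta|^2/2$ has density $\Lambda/\bar\Lambda$. Put $\hat s=(\chi-m/2)_+$. There is an absolute constant $c$ such that, for all $t\ge1$ and with $d_t=c\{\sqrt{(\chi+m)t}+t\}$:*

*(a) $\Pr(\,|\,|\vartheta|^2/2-\hat s\,|>d_t)\le ce^{-t}$;*

*(b) $\Lambda(s)\le3\bar\Lambda$ for all $s$, and $\Lambda(s)\le3ce^{-t}\bar\Lambda$ if $|s-\hat s|>d_t+1$;*

*(c) $\mathrm E|\vartheta-y|^2\le m$;*

*(d) $1\le\bar\Lambda\le c(\chi+m)\exp(\hat s^2/m)$.*

*Proof* Put $a=m/2$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The moments of the uniform law on a sphere give

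$$\Lambda(s)=e^{-s}\sum_{k\ge0}\frac{(s\chi)^k}{k!\,(a)_k},\qquad\bar\Lambda=\sum_{k\ge0}\frac{\chi^k}{(a)_k}.$$

Thus $|\vartheta|^2/2$ is $\mathrm{Gamma}(K+1,1)$ given $K$, where $K+a-1$ is a $\mathrm{Poisson}(\chi)$ variable conditioned to be at least $a-1$.

If $\chi\ge a$, the conditioning event has probability at least $1/2$, and (a) follows from the Bernstein bounds for Poisson and gamma variables. If $\chi<a$, then $\hat s=0$ and $K$ is stochastically smaller than it is for $\chi=a$. So (a) holds in this case too.

Since $e^s\Lambda(s)$ is nondecreasing, $\Lambda(s)\le e\int_s^{s+1}\Lambda$. Together with (a), this gives (b).

For (c), note that $\mathrm E|\vartheta|^2=2\mathrm EK+2$ and $\mathrm E\,\vartheta^Ty=y^T\nabla_y\log\bar\Lambda=2\mathrm EK$. Hence $\mathrm E|\vartheta-y|^2=2+2\chi-2\mathrm EK$. The conditioning increases the mean, so $\mathrm EK\ge\chi-a+1$, and (c) follows.

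For (d), the series shows that $\bar\Lambda\ge1$ and that $\bar\Lambda$ increases with $\chi$. For $\chi\ge a$ we have $\bar\Lambda\le e^\chi(a-1)!/\chi^{a-1}$. Now apply Stirling's formula and $\log(1+u)\ge u-u^2/2$. ∎

We next reduce the problem to this Gaussian form. For the constant and the basis functions of level at most $L^*$, put

$$Z_\lambda=\mathbb G_n(\varphi_\lambda/q_0),\qquad\sigma=\frac1{2\sqrt n},\qquad Y_\lambda=\theta_{0,\lambda}+\sigma Z_\lambda .$$

The vector $Z$ is centered, with covariance $\mathrm{Id}-\theta_0\theta_0^T\le\mathrm{Id}$. For a square $Q$, write $|Z_Q|^2$ as a double sum over the observations. Its mean is $m_Q-|\theta_{0,Q}|^2$. The off-diagonal part has variance at most $2m_Q$. By Lemma 1(a), the diagonal part has variance $O(m_QL^*/n)$. The two parts are uncorrelated, so

$$\mathrm E\big(|Z_Q|^2-m_Q\big)^2\le3m_Q. \tag{4}$$

Let $\omega_S$ be the product measure under which all directions are uniform, $e=|\theta_*|^2$ has the measure $e^{m_*/2-1}de$, and each $|\theta_B|^2$ has Lebesgue measure on $(0,\infty)$. Its factor for $\theta_*$ is a multiple of Lebesgue measure. Let $W(S)$ be the indicator of the fixed design under (A3), and $W(S)=\prod_Bn^{-A4^{i(B)}}$ under (B). Define the probability measure

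$$\Pi_n^G(S,d\theta)\propto W(S)\exp\{-|\theta-Y|^2/(2\sigma^2)\}\,\omega_S(d\theta).$$

Under $\Pi_n^G$ the levels are independent. Given $S$, each $\theta_B/\sigma$ has the law in Lemma 2 with $y=Y_B/\sigma$. Moreover,

$$\theta_*=\theta_{0,*}+\sigma(Z_*+\xi), \tag{5}$$

where $\xi$ is standard normal and independent of the data.

**Lemma 3** *Suppose that $\|q-q_0\|_2=O_P(J_0^{-\alpha})$ under $\Pi_n^G$. Then the total variation distance between the posterior law of $p$ and the $\Pi_n^G$-law of $q^2/\|q\|_2^2$ is $o_P(1)$.*

*Proof* Consider the probability measure

$$\tilde\Pi_n(S,d\theta)\propto W(S)\,e^{-n\|q\|_2^2}\prod_{i=1}^nq(X_i)^2\;\omega_S(d\theta).$$

In the coordinates $\varrho=\|q\|_2^2$ and $\bar q=q/\|q\|_2$, the measure $\omega_S$ is the product of $\Gamma(m_*/2)\varrho^{N_S-1}d\varrho/\Gamma(N_S)$ and the prior given $S$. Hence, under $\tilde\Pi_n$, the variable $\varrho$ is $\mathrm{Gamma}(n+N_S,n)$ given $S$. The pair $(S,\bar q)$ has the posterior law reweighted by $\Gamma(n+N_S)/\{\Gamma(n)n^{N_S}\}$. Since $N_S\lesssim L^*$, this factor tends to one uniformly, and $\varrho=1+O_P(n^{-1/2})$. It therefore suffices to compare $\tilde\Pi_n$ with $\Pi_n^G$. By symmetry, we may condition $\tilde\Pi_n$ on $\int q>0$.

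We first localize, using Theorem 2.1 of Ghosal et al (2000). It gives Hellinger contraction at a rate $\bar\epsilon$, with $n\bar\epsilon^2\to\infty$, under two conditions. The $\bar\epsilon$-entropy of the model must be $O(n\bar\epsilon^2)$. The set where $P_0\log(p_0/p)$ and $P_0\log^2(p_0/p)$ are $O(\bar\epsilon^2)$ must have prior mass at least $e^{-O(n\bar\epsilon^2)}$. The proof of that theorem is uniform in $p_0$ when these bounds are.

Take $\bar\epsilon^2=L^*\ell/n$. The entropy condition holds because $\bar q$ lies on a sphere of dimension $O(L^*)$. For the prior mass, use the fixed design under (A3). Under (B), use the design in which every level from $L_*$ to $L^*$ is a single block. This design has prior probability $e^{-O(\ell^2)}$, because the partitions of one level have total weight at most $2n^{-A}$, by the induction in Step 2 of the proof of Theorem 2.

Given the design, the density of the prior with respect to the uniform law on the sphere is at least $e^{-O(L^*\ell)}$. The cap of radius $1/n$ around the normalized projection of $q_0$ therefore has mass at least $e^{-O(L^*\ell)}$. On this cap, $\|\bar q-q_0\|_\infty\to0$ and $\|\bar q-q_0\|_2\lesssim J_1^{-\alpha}\le\bar\epsilon$. This verifies the prior mass condition, and so $\||\bar q|-q_0\|_2=O_P(\bar\epsilon)$.

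Apply the inequality $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ to $f=|\bar q|-q_0$, for which $\|f'\|_2\lesssim L^*$. Since $L^*\bar\epsilon\to0$, with probability tending to one $\bar q$ has no zero and is therefore positive. Consequently both $\tilde\Pi_n$ and $\Pi_n^G$ concentrate on the set

$$\mathcal A=\{q:\|q-q_0\|_2\le\rho\},\qquad\rho=\ell\sqrt{L^*/n}.$$

For $q\in\mathcal A$, put $\delta=q-q_0$ and $h=\delta/q_0$. Then $\|h\|_2\lesssim\rho$, $\|h'\|_2\lesssim L^*\rho$ and $\|h\|_\infty\lesssim\sqrt{L^*}\rho$. By integration by parts, $|\mathbb G_nh^2|$ is at most the Kolmogorov–Smirnov statistic times $\int|(h^2)'|$. So $\mathbb G_nh^2=O_P(L^*\rho^2)$ uniformly on $\mathcal A$. Since $P_0h=\langle q_0,\delta\rangle$ and $P_0h^2=\|\delta\|_2^2$, a Taylor expansion gives

$$2n\mathbb P_n\log(1+h)-n(\|q\|_2^2-1)=2\sqrt n\,\mathbb G_nh-2n\|\delta\|_2^2+O_P\big(\sqrt nL^*\rho^2+n\sqrt{L^*}\rho^3\big).$$

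The remainder is $O_P(1/\ell)$, uniformly on $\mathcal A$. As $\mathbb G_nh=\theta^TZ$, the main term is $-|\theta-Y|^2/(2\sigma^2)$ plus a quantity free of $(S,\theta)$. Hence the ratio of the two measures is uniformly $1+o_P(1)$ on $\mathcal A$. ∎

The last lemma is deterministic. Write $\delta=q-q_0=\delta_*+\sum_{L\ge L_*}\delta_L$, where $\delta_*\in V_*$ and $\delta_L$ is the component of level $L$.

**Lemma 4** *Assume (A1) and (A2). Uniformly over all $q$ with*

$$\|\delta_*\|_2\le\ell\sqrt{L_*/n},\qquad\|\delta_L\|_2\le\ell\,b_L\quad(L\ge L_*), \tag{6}$$

*the density $p=q^2/\|q\|_2^2$ satisfies*

$$T(p)-T(p_0)=\mathcal L(\delta_*)+\frac12\sum_{L\ge L_*}R_L+o\big(n^{-1/2}+J_1^{-2\gamma}\big),\qquad R_L=\sum_{\lambda\in\mathcal I_L}a_\lambda(\theta_\lambda^2-\theta_{0,\lambda}^2).$$

*The linear map $\mathcal L$ and the weights $a_\lambda$ do not depend on $q$. We have $|\mathcal L(h)|\lesssim L_*^r\|h\|_2$ on $V_*$, and $\mathcal L(h)=2\langle q_0\psi,h\rangle$ if $\alpha>2r$. At level $L$, the weights are $O(L^{2r})$, and their oscillation on a square of depth $i$ is $O(L^{2r}2^{-ig})$.*

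*Proof* Write $U(q)=T(q^2)=\int G(x,q,\ldots,q^{(r)})\,dx$. The function $G$ is smooth. Under (A2)(b), it is a polynomial of degree at most two in its last argument. Summing (6) over the levels gives

$$\|\delta\|_{i,2}\lesssim\ell J_0^{i-\alpha}\quad(i<\alpha),\qquad\|\delta\|_{i,\infty}\lesssim\ell J_0^{i+1/2-\alpha}\quad(i<\alpha-\tfrac12). \tag{7}$$

With $q_t=q_0+t\delta$, we have $U(q)-U(q_0)=\int_0^1U'(q_t)\delta\,dt$. We treat the components of $\delta$ separately. For the first one,

$$|U'(q_t)\delta_*-U'(q_0)\delta_*|\lesssim\|\delta\|_{r,2}\|\delta_*\|_{r,\infty}=o(n^{-1/2}).$$

Now fix $L\ge L_*$. For a small constant $\eta>0$, put

$$J=\min(L,J_0)^{1-\eta},\qquad u=\mathsf S_Jq_0,\qquad f=q_t-u,\qquad h=\delta_L .$$

Then $f$ satisfies (7) with $J$ in place of $J_0$. Expand

$$U'(q_t)h=U'(u)h+U''(u)(f,h)+\mathrm{Rem}.$$

We show that everything except one diagonal term is $O(e_L)$, where

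$$e_L=\ell^2J^{1/2-g-\gamma}L^r\|h\|_2 .$$

Consider the remainder first. Under (A2)(a), all arguments of $G$ stay in a compact set, and $|\mathrm{Rem}|\lesssim\|f\|_{r,\infty}\|f\|_{r,2}\|h\|_{r,2}\lesssim e_L$. Under (A2)(b), the third derivative of $G$ in its last argument vanishes, and all other arguments stay in a compact set. Hence

$$|\mathrm{Rem}|\lesssim\|f\|_{r-1,\infty}\|f\|_{r,2}\|h\|_{r,2}+\|f\|_{r,2}^2\|h\|_{r-1,\infty}\lesssim e_L .$$

For the linear term, integration by parts gives $U'(u)h=\langle\psi_u,h\rangle$ for a smooth function $\psi_u$. By the chain rule, $\|\psi_u^{(k)}\|_\infty\lesssim J^{k+r}$ for each fixed $k$. Since $h$ has no frequency below $L/2$, we get $|U'(u)h|\lesssim J^r(J/L)^k\|h\|_2$. As $J/L\le L^{-\eta}$, this is $O(e_L)$ for a large $k$.

In $U''(u)(f,h)$, the terms other than the one in $f^{(r)}h^{(r)}$ are bounded by a multiple of $\|f\|_{r,2}\|h\|_{r-1,2}+\|f\|_{r-1,2}\|h\|_{r,2}\lesssim e_L$. They are absent if $r=0$. The remaining term is $\int w_Lf^{(r)}h^{(r)}$, where $w_L=G_{rr}(x,u,\ldots,u^{(r)})$ is bounded in $\mathcal C^g$. By Lemma 1(b), it equals

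$$\sum_{\lambda\in\mathcal I_L}a_\lambda(\theta_\lambda-\theta_{0,\lambda})\langle f,\varphi_\lambda\rangle+O(e_L),\qquad a_\lambda=w_L(x_\lambda)(2\pi\nu_\lambda)^{2r}.$$

These weights have the stated properties. Since $u$ is orthogonal to level $L$, we have $\langle f,\varphi_\lambda\rangle=\theta_{0,\lambda}+t(\theta_\lambda-\theta_{0,\lambda})$. Integration over $t$ gives $R_L/2$.

We now add up the errors. Their bounds decrease geometrically for $L>J_0$, so

$$\sum_Le_L\lesssim\ell^3n^{-1/2}\sum_{L_*\le L\le J_0}L^{r+1-\gamma-g+O(\eta)}.$$

If $g=1$, the exponent is $\kappa-2\gamma-1/4+O(\eta)$. Since $J_1^{-2\gamma}=n^{-1/2}J_1^{\kappa-2\gamma}$, the sum is $o(n^{-1/2}+J_1^{-2\gamma})$ for small $\eta$. If $g=\gamma<1$, then $r\ge1$, the exponent is positive, and the sum is $O(\ell^3J_0^{1/2-3\gamma+O(\eta)})$. Here $J_0=J_1^{4\kappa/(4\kappa+1)}$ with $4\kappa/(4\kappa+1)>8/9$, and $\frac89(3\gamma-\frac12)\ge2\gamma$ because $\gamma\ge2/3$. So the sum is $o(J_1^{-2\gamma})$ for small $\eta$.

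It remains to normalize. By (6) and the decay of $\theta_0$,

$$\|q\|_2^2-1=2\langle q_0,\delta_*\rangle+o(n^{-1/2})=O(n^{-1/2+o(1)}).$$

Also $U'(q)q=U'(q_0)q_0+O(\|\delta\|_{r,2})$. Therefore

$$U(q/\|q\|_2)=U(q)-\langle q_0,\delta_*\rangle\,U'(q_0)q_0+o(n^{-1/2}).$$

The expansion follows with $\mathcal L(h)=U'(q_0)h-\langle q_0,h\rangle U'(q_0)q_0$. Clearly $|\mathcal L(h)|\lesssim\|h\|_{r,2}$. If $\alpha>2r$, integration by parts gives $U'(q_0)h=2\langle q_0\psi_1,h\rangle$, and hence $\mathcal L(h)=2\langle q_0\psi,h\rangle$. ∎

In the remaining proofs we work under $\Pi_n^G$. For a square $Q$, put

$$\mu_Q=|\theta_{0,Q}|^2/\sigma^2,\qquad\tau_Q=\sqrt{m_Q}+\sqrt{\mu_Q},\qquad D_Q=\big||\theta_Q|^2-|\theta_{0,Q}|^2\big|/\sigma^2 .$$

We shall use the identity

$$|Y_Q|^2/\sigma^2-m_Q=\mu_Q+2\theta_{0,Q}^TZ_Q/\sigma+(|Z_Q|^2-m_Q). \tag{8}$$

At level $L$, let $\mu=C_0nL^{-2\alpha}$, with $C_0$ so large that $\mu_{\mathcal I_L}\le\mu$.

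*Proof (Theorem 1)* Consider a level that is on. Put $z=(J_1/L)^{2\kappa}\ge1$, so that $z\asymp\mu/\sqrt L$. The level has $M^2$ blocks, where $M\asymp\min(L^{1/4},\sqrt z)$. By Lemma 2(a), (4) and (8), each block satisfies $\mathrm ED_B\lesssim\tau_B$. The Cauchy–Schwarz inequality gives

$$\mathrm E\sum_BD_B\lesssim M(\sqrt L+\sqrt\mu)\lesssim\sqrt{zL}\lesssim\mu. \tag{9}$$

It follows that $\mathrm E\|\delta_L\|_2^2\lesssim\sigma^2\mu$. Lemma 2(c) gives $\mathrm E\|\delta_L\|_2^2\lesssim\sigma^2L$. At the levels above $J_1$, we simply have $\|\delta_L\|_2\lesssim L^{-\alpha}$. Together with (5), this shows that

$$\mathrm E\|\delta_*\|_2^2\lesssim L_*/n,\qquad\mathrm E\|\delta_L\|_2^2\lesssim b_L^2. \tag{10}$$

Summing over the levels gives $\|\delta\|_{r,2}=O_P(J_0^{r-\alpha})$ for all $r<\alpha$. In particular Lemma 3 applies, and it suffices to prove the theorem for $p=q^2/\|q\|_2^2$ under $\Pi_n^G$. Part (a) follows from $q^2-p_0=2q_0\delta+\delta^2$ and Leibniz's rule.

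Only $O(\ell)$ levels are random. So (10) and Markov's inequality show that (6) holds with probability tending to one, and we may use Lemma 4. Replacing the weights in each block by one of their values, we get

$$|R_L|\lesssim L^{2r}\Big\{\sigma^2\sum_BD_B+M^{-g}\|\delta_L\|_2\big(\|\delta_L\|_2+L^{-\alpha}\big)\Big\}.$$

Now $b_LL^{-\alpha}\asymp M\sqrt{zL}/n$ and $M\le\sqrt z$. Hence (9) and (10) give

$$\mathrm E|R_L|\lesssim n^{-1}L^{2r}M^{1-g}\sqrt{zL}\lesssim L^{-2\gamma}z^{-g/2}=J_1^{-2\gamma}(L/J_1)^{\kappa g-2\gamma}. \tag{11}$$

The levels above $J_1$ contribute $O(J_1^{-2\gamma})$ in total.

Note that $\kappa-2\gamma=2r+1/4-\alpha$. Suppose that $\alpha<2r+1/4$. Then $\kappa g-2\gamma>0$; when $g=\gamma<1$, this follows from $\kappa>2$. So the sum of (11) is $O(J_1^{-2\gamma})$. By (5), $\mathcal L(\delta_*)=O_P(L_*^rn^{-1/2})$, which is of smaller order.

Suppose next that $\alpha\ge2r+1/4$. Then $\gamma>1$ and $g=1$, and the bound (11) equals $n^{-1/2}L^{\kappa-2\gamma}$. Its sum is $O(n^{-1/2}\ell)$ if $\alpha=2r+1/4$, and $o(n^{-1/2})$ otherwise. Also $\mathcal L(\delta_*)=O_P(n^{-1/2})$. This proves (b).

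For (c), let $h_n$ be the projection of $q_0\psi$ on $V_*$, and identify $\xi$ with an element of $V_*$. By the preceding bounds and (5),

$$\sqrt n\{T(p)-T(p_0)\}=\mathbb G_n(h_n/q_0)+\langle h_n,\xi\rangle+o_P(1).$$

The function $q_0\psi$ is bounded in $\mathcal C^{1/4}$, so $\|h_n-q_0\psi\|_2\to0$ uniformly. Hence the first term is $\sqrt n\,\mathbb P_n\psi+o_P(1)$. The second is independent of the data and normal, with variance $P_0\psi^2+o(1)$. ∎

*Proof (Theorem 2)* **Step 1: the noise.** We use Talagrand's inequality in the following form (Giné and Nickl, 2016, Theorems 3.3.9 and 3.3.10). Let $\Xi$ be the supremum of $\mathbb G_n$ over a countable class of centered functions that are bounded by $b$ and have variance at most one. Then

$$\Pr(|\Xi-\mathrm E\Xi|>t)\le2\exp\Big\{-\frac{t^2}{2+(4\mathrm E\Xi+2t)b/\sqrt n}\Big\}.$$

This applies to $\Xi=|Z_Q|$ with $b\lesssim\sqrt{L^*}$. By (4), $|\mathrm E\Xi-\sqrt{m_Q}|\le2$, so $b\,\mathrm E\Xi/\sqrt n\to0$. Bernstein's inequality applies in the same way to $\theta_{0,Q}^TZ_Q$.

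There are fewer than $n$ squares at the levels from $L_*$ to $L^*$, and each has $m_Q\ge\sqrt{L_*}\ge\ell$. By (8), there is an absolute constant $c_1$ such that, with probability tending to one,

$$\big||Y_Q|^2/\sigma^2-m_Q-\mu_Q\big|\le c_1\sqrt\ell\,\tau_Q\quad\text{for all these squares.} \tag{12}$$

In Steps 2 and 3 we fix data satisfying (12).

**Step 2: the tree is not too large.** Let $\Lambda_Q$ and $\bar\Lambda_Q$ be the quantities of Lemma 2 for $y=Y_Q/\sigma$. At a given level, $\Pi_n^G$ gives the state "off" the unnormalized weight $1$. It gives a partition the weight $\prod_Bv_B$, where

$$v_B=(2n)^{-1}n^{-A4^{i(B)}}\bar\Lambda_B .$$

The factor $(2n)^{-1}=2\sigma^2$ comes from rescaling the energy.

Call $Q$ *light* if $\mu_Q\le\sqrt{L\ell}$, and *heavy* otherwise. All descendants of a light square are light. For a light square of depth $i$, we have $\mu_Q^2/m_Q\le4^i\ell$. So (12) and Lemma 2(d) give $\bar\Lambda_Q\le n^{c_24^i}$ for an absolute constant $c_2$. Take $A\ge2c_2+3$ and put $\zeta_i=n^{-(A-c_2)4^i}$. Then $v_Q\le\zeta_i$.

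Let $H(Q)$ be the total weight of all partitions of $Q$ into squares. At the maximal depth $H(Q)=v_Q$. Above it, $H(Q)=v_Q+\prod_{Q'}H(Q')$, where $Q'$ runs over the four children. Since $\zeta_{i+1}=\zeta_i^4$, backward induction gives $H(Q)\le2\zeta_i$ for every light square.

Because $\bar\Lambda_Q\ge1$, the probability that a light square is split is at most

$$\prod_{Q'}H(Q')/v_Q\le16\,\zeta_i^{16}\cdot2n\cdot n^{A4^i}\le n^{-2}.$$

Similarly, a level with a light root is on with probability at most $2\zeta_0\le n^{-2}$. Thus, with probability tending to one:

(G1) every split square is heavy, and every level that is on has a heavy root.

**Step 3: the energies are accurate.** Apply Lemma 2(a) with $t=3\ell$, conditionally on $S$, and use (12). With probability tending to one:

(G2) every block satisfies $D_B\lesssim\sqrt\ell\,\tau_B$.

We claim that, also with probability tending to one:

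(G3) if a square $Q$ of depth $i$ lies strictly inside a block, or belongs to a level $L\le L^*$ that is off, then
$$D_Q\lesssim\sqrt{L\ell}+2^i\sqrt{\ell\mu_Q}+4^i\ell .$$

Put $t=c_34^i\ell$. Call $Q$ *bad* if $D_Q>c_4(\tau_Q\sqrt t+t)$. By (12) and Lemma 2(b), we can choose $c_4$ so that, whenever $Q$ is bad,

$$\Lambda_Q\big(|\theta_Q|^2/(2\sigma^2)\big)\le3ce^{-t}\bar\Lambda_Q .$$

Fix a strict ancestor $B$ of $Q$ and a partition of $\mathcal I_L\setminus B$. We compare the choice of $B$ as a block with the partition of $B$ obtained by splitting along the path from $B$ to $Q$. The latter has blocks $B_1=Q,B_2,\ldots,B_k$, where $k\le3i+1$ and $\sum_l4^{i(B_l)}\le5\cdot4^i$. Its weight is therefore at least

$$n^{-(5A+8)4^i}\prod_l\bar\Lambda_{B_l}. \tag{13}$$

Now let $B$ be a single block. Given the energies $s_l=|\theta_{B_l}|^2/(2\sigma^2)$, the directions of the $\theta_{B_l}$ are independent and uniform under $\omega_S$. Averaging the likelihood over them gives $\prod_l\Lambda_{B_l}(s_l)$. By (G2), we may restrict to $\sum_ls_l\le n^2$, and the prior weight of this set is at most $n^2$. By Lemma 2(b), the weight of the event that $B$ is a block, $\sum_ls_l\le n^2$ and $Q$ is bad is thus at most

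$$n^2\,3^kce^{-t}\prod_l\bar\Lambda_{B_l}. \tag{14}$$

For large $c_3$, the ratio of (14) to (13) is at most $n^{-3}$. The weight outside $B$ is the same in both cases. So the event has probability at most $n^{-3}$.

The same comparison applies when the level is off. In that case $B$ is the root, $Q=B$ is allowed, and the prior weight is a unit mass at $s_1=\cdots=s_k=0$. A union bound over $B$ and $Q$ proves (G3).

**Step 4: bounds for one level.** Work on the event where (12) and (G1)–(G3) hold. Put

$$J_2=(n/\sqrt\ell)^{1/(2\kappa)},\qquad z=\mu/\sqrt{L\ell}\asymp(J_2/L)^{2\kappa}.$$

Levels with $z<1$ are off. They satisfy $\|\delta_L\|_2\lesssim b_L$, and together they contribute $O(J_2^{-2\gamma})$ to $\sum_L|R_L|$.

Let $z\ge1$. Let $M$ be the largest power of two not exceeding $\min(L^{1/4},\sqrt z)$, and put $\Theta=\sqrt{L\ell}+\ell\sqrt\mu$. Note that $M^2\le\sqrt\mu$.

There are at most $z$ heavy squares of each depth. By (G1), there are at most $\min(4^i,4z)$ blocks of depth $i$. It follows that $\sum_B\sqrt{m_B}\lesssim M\sqrt L$ and that the number of blocks is $O(\ell M^2)$. So (G2) and the Cauchy–Schwarz inequality give $\sum_BD_B\lesssim M\Theta$. Every square is either a union of blocks or covered by (G3). Therefore

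$$\sum_{Q\text{ of depth }i}D_Q\lesssim(M+4^i)\,\Theta\qquad(2^i\le M). \tag{15}$$

Since $z\ge1$ and $L\ge L_*$, we have $M\Theta\lesssim\mu$. The case $i=0$ of (15) then gives $\|\delta_L\|_2^2\lesssim\sigma^2\mu$. If the level is off, (G3) applied to the root gives $\|\delta_L\|_2^2\lesssim\sigma^2\sqrt{L\ell}\le\sigma^2L$. On the event that it is on, Lemma 2(c) bounds the expectation of $\|\delta_L\|_2^2$ by a multiple of $\sigma^2L$.

Thus (10) holds with the expectations restricted to our event. As in the proof of Theorem 1, part (a) follows, and Lemmas 3 and 4 apply. We assume (6) from now on.

To bound $R_L$, choose one value of the weights in each square. Write $a_\lambda$ as a telescoping sum along the squares that contain $\lambda$, down to depth $\log_2M$. By Lemma 4 and (15),

$$|R_L|\lesssim L^{2r}\Big\{\sigma^2\sum_{2^i\le M}2^{-ig}(M+4^i)\Theta+M^{-g}\,\sigma\sqrt\mu\,\|\delta_L\|_2\Big\}.$$

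We have $\sqrt\mu\,\|\delta_L\|_2/\sigma\lesssim\min(\mu,\ell\sqrt{L\mu})\lesssim M^2\Theta$. Hence $|R_L|\lesssim n^{-1}L^{2r}M^{2-g}\Theta$. Since $M\le\sqrt z$ and $M\Theta\le\sqrt{zL\ell}\,(1+\ell ML^{-1/4})$, we obtain

$$|R_L|\lesssim J_2^{-2\gamma}(L/J_2)^{\kappa g-2\gamma}\big(1+\ell ML^{-1/4}\big). \tag{16}$$

**Step 5: summation.** We have $ML^{-1/4}\le\min(1,\sqrt{\mu/L})\lesssim\min(1,J_0/L)$. So the last factor in (16) is always $O(\ell)$, and it is $O(1)$ for $L\ge\ell J_0$.

If $\alpha<2r+1/4$, the exponent $\kappa g-2\gamma$ is positive. The levels below $\ell J_0$ are then negligible, because $\ell J_0/J_2$ is polynomially small. The other levels contribute $O(J_2^{-2\gamma})$, which is the stated rate.

If $\alpha\ge2r+1/4$, then $g=1$, and (16) is $O(n^{-1/2}\ell^{5/4}L^{\kappa-2\gamma})$. The sum is $O(n^{-1/2}\ell^3)$ when $\alpha=2r+1/4$. Otherwise it is $o(n^{-1/2})$, since $L_*$ grows faster than any power of $\ell$.

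The term $\mathcal L(\delta_*)$ is treated exactly as in the proof of Theorem 1. This proves (b) and (c). ∎
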